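# The Error Exponent of Metric Graph Reconstruction from Noisy Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aanjaneya et al. reconstruct a metric graph from data in which distances up to $R$ are correct to within $\varepsilon$, provided that every edge is much longer than $\varepsilon$. We determine how much of the graph can be reconstructed when every edge is much *shorter* than $\varepsilon$. Consider graphs with minimum degree at least $q+1\ge3$, edge lengths in $[b,L]$ and no cycle shorter than $3R$. Fix $q$ and $b<L$, and let $\varepsilon/L$ and $R/\varepsilon$ tend to infinity. We prove that the smallest possible worst-case fraction of wrong edges, counted by edge contractions, is
$$q^{-(1+o(1))\,bR/(8\varepsilon L)}.$$
When $b=L$ and the degrees are at most a fixed $\Delta\ge2q$, the exponent doubles and the fraction is $q^{-(1+o(1))R/(4\varepsilon)}$. The lower bounds come from explicit pairs of graphs and hold for every algorithm. The upper bounds are attained by any graph of the class that is consistent with the data; we make no claim about running time.

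**Keywords:** metric graph, reconstruction, worst-case noise, lower bound, error exponent

## 1. INTRODUCTION

### Motivation

Aanjaneya, Chazal, Chen, Glisse, Guibas and Morozov [1] model filamentary data as an $(\varepsilon,R)$-approximation of a metric graph. An adversary may change each distance below $R$ by up to $\varepsilon$, and longer distances carry no guarantee. Their algorithm recovers the graph up to homeomorphism when $R>30\varepsilon$ and the shortest edge has length $b>120\varepsilon$.

Exact recovery requires some such condition, since contracting an edge shorter than $\varepsilon$ changes no distance by more than $\varepsilon$. However, this argument hides only one edge. When the adversary hides many edges, their effects add up along paths, and each path of length $R$ has a total budget of $\varepsilon$. In a graph that keeps branching, it is hard to keep the hidden edges off common paths. To learn how far the theorem of [1] can be pushed, we must therefore ask how many edges can be hidden at once.

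### Reconstruction Problem

We consider graphs with minimum degree at least three, comparable edge lengths and no short cycles. None of these three conditions can simply be dropped (Section 5.1). The error of a reconstruction is the number of edge contractions needed to make it isomorphic to the true graph, where both graphs may be contracted.

We construct data sets on which every algorithm gets a certain fraction of the edges wrong. This fraction is exponentially small in $R/\varepsilon$. We then show that the construction is optimal, including the constant in the exponent. In particular, if $R/\varepsilon$ is large, almost all of the graph is determined by the data, even when the noise can permute the sample points within balls containing arbitrarily many vertices.

### Related Work

Exact reconstruction has been studied in [1] and, with lower bounds for statistical models of embedded graphs, in [8, 12]. These results assume that all edges are longer than the resolution of the data. Without that assumption, one can approximate the graph in the Gromov–Hausdorff distance [3, 10]. If all cycles are long, one can also recover the first Betti number [3] and the homotopy type [9]. The homotopy type does not describe the edges: all connected cubic graphs on $n$ vertices are homotopy equivalent. We know of no earlier determination of the fraction of edges that must be lost.

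Our lower bound contracts a sparse set of edges. Contractions that approximately preserve distances were studied, for graph compression, by Bernstein et al. [2].

The work closest to our upper bounds comes from geometric group theory. A metric graph without leaves is determined by the exact lengths of its marked loops [4, 5]. By a theorem of White, a bound on the ratios of loop lengths is realized by a Lipschitz map. Francaviglia and Martino [7] give a proof, and deduce rigidity by comparing total lengths. We borrow both the map and the idea of measuring its overlaps. A comparison of total lengths gives an error linear in $\varepsilon/R$. The exponential rate comes from an additional packing argument, in the spirit of the Moore and Hamming bounds.

## 2. PRELIMINARIES

A *metric graph* $X$ is a finite connected graph whose edges are intervals of positive length, equipped with the shortest path metric. We write $m(X)$ for its number of edges. Its *girth* is the length of its shortest cycle.

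*Definition 1* ([1]). A metric space $Y$ is an *$(\varepsilon,R)$-approximation* of $X$ if there is a relation $C\subset X\times Y$, projecting onto both factors, such that for all $(x,y),(x',y')\in C$,
$$\min\big(d_X(x,x'),d_Y(y,y')\big)\le R\ \Longrightarrow\ |d_X(x,x')-d_Y(y,y')|\le\varepsilon .$$

A *dart* is an oriented edge, and $\bar h$ is the reverse of the dart $h$. All *walks* are non-backtracking, meaning that $h$ is never followed by $\bar h$. Walks therefore lift to geodesics in the universal cover. An *$r$-continuation* of $h$ is a walk $\alpha$ with $r$ edges such that $h\alpha$ is a walk. If all degrees are at least $q+1$, every dart has at least $q^r$ of them.

Let $T$ be a tree with all degrees at least three. Each edge divides the ends of $T$ into two sets, which form the *split* of the edge. Write $h^+$ for the set of ends ahead of a dart $h$. Distinct darts give distinct sets, and $h_2^+\subsetneq h_1^+$ exactly when $h_2$ comes after $h_1$ on a walk. After some edges are contracted, $h_2$ immediately follows $h_1$ exactly when $h_2^+\subsetneq h_1^+$ and no remaining dart lies between them. Hence **a contraction of $T$ is determined by the splits of its remaining edges**.

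We use two published results.

**Fact 1** (Erdős and Sachs [6]). For all $d,g\ge3$ there is a finite connected $d$-regular graph in which every cycle has at least $g$ edges.

**Fact 2** (White; see [7, Proposition 3.11]). Let $F:X\to X'$ be a homotopy equivalence of metric graphs with all degrees at least three. Suppose that for every loop $\gamma$, the loop $F(\gamma)$ is freely homotopic to a loop of length at most $\lambda|\gamma|$. Then $F$ is homotopic to a $\lambda$-Lipschitz map.

## 3. PROBLEM DEFINITION

Throughout the paper, $q\ge2$ is an integer, $2q\le\Delta\le\infty$, and
$$0<b\le L,\qquad 3L\le\varepsilon\le R/100 .$$
Let $\mathcal G$ be the class of metric graphs with degrees in $[q+1,\Delta]$, edge lengths in $[b,L]$ and girth at least $3R$.

*Definition 2.* The *error* $\operatorname{err}(X,X')$ is the least value of $|S|+|S'|$ over edge sets $S$ of $X$ and $S'$ of $X'$ for which $X/S$ and $X'/S'$ are isomorphic multigraphs. Contraction keeps any loops and parallel edges that it creates.

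On $\mathcal G$, the error is zero exactly for homeomorphic graphs. For any two graphs,
$$\operatorname{err}(X,X')\ge|m(X)-m(X')|. \tag{1}$$

A *reconstruction rule* assigns a graph $\hat X(Y)$ to each finite metric space $Y$. It may know all the parameters and is subject to no computational restriction. We study
$$P=\inf_{\hat X}\ \sup_{X,Y}\ \frac{\operatorname{err}(X,\hat X(Y))}{m(X)},$$
where $X$ ranges over $\mathcal G$ and $Y$ over the finite $(\varepsilon,R)$-approximations of $X$.

## 4. OVERVIEW OF BOUNDS AND GUARANTEES

**THEOREM 1 (LOWER BOUND).** *If $b<L$ and $R\ge2\varepsilon L/(L-b)$, then*
$$P\ \ge\ \frac1{6q^2}\;q^{-\frac{b(R+2\varepsilon)}{8L(\varepsilon-2L)}} .$$
*If $b=L$, then*
$$P\ \ge\ \frac1{6q^2}\;q^{-\frac{R+2\varepsilon}{4(\varepsilon-2L)}} .$$
*Both bounds also hold for the expected error of randomized rules.*

The next two results compare graphs that explain the same data. They bound $P$ from above, because a rule may output any member of $\mathcal G$ that its input approximates.

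**THEOREM 2 (TOPOLOGICAL AND METRIC RECONSTRUCTION).** *Let $X,X'\in\mathcal G$ have a common $(\varepsilon,R)$-approximation, and let $0<\tau\le b$. After contracting a total of at most*
$$2\,\frac R\varepsilon\;q^{\,4-\frac{\tau R}{8\varepsilon L}}\;m(X)$$
*edges, the two graphs admit an isomorphism under which corresponding edge lengths differ by less than $\tau$.*

**THEOREM 3 (EQUILATERAL RECONSTRUCTION).** *Let $b=L$ and $\Delta<\infty$. If $X,X'\in\mathcal G$ have a common $(\varepsilon,R)$-approximation, then*
$$\operatorname{err}(X,X')\le (R/\varepsilon)^{C}\,q^{-R/(4\varepsilon)}\,m(X),$$
*where $C$ depends only on $\Delta$.*

Taking $\tau=b$ in Theorem 2, we obtain the error exponent.

**COROLLARY 1.** *Fix $q,\Delta,b,L$, and let $\varepsilon/L\to\infty$ and $R/\varepsilon\to\infty$. Then*
$$\frac\varepsilon R\,\log_q\frac1P\ \longrightarrow\ \begin{cases} b/(8L)&\text{if } b<L,\\ 1/4&\text{if } b=L \text{ and }\Delta<\infty.\end{cases}$$

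The constants have a simple interpretation. Two graphs that explain the same data can disagree on long distances by a relative amount of about $2\varepsilon/R$, in either direction. When $b<L$, the adversary first stretches one graph by this amount. It can then contract a fraction $4\varepsilon/R$ of every path, which is one edge of length $b$ in every $D\approx bR/(4\varepsilon L)$ edges. Edges that are $D$ steps apart can be packed with density about $q^{-D/2}$. When $b=L$, stretching is unavailable and $D$ doubles.

For the upper bounds, we map one graph to the other by a nearly 1-Lipschitz map. If the map had too many folds, a single walk could visit folds frequently, and it would lose more length than the data allow.

## 5. ANALYSIS AND PROOFS

### 5.1 Hiding edges

**PROOF OF THEOREM 1.** Put
$$\sigma=\frac{(\varepsilon-2L)L}{R+2\varepsilon},\qquad D=\begin{cases}b/(4\sigma)&\text{if } b<L,\\ b/(2\sigma)&\text{if } b=L,\end{cases}\qquad k=\Big\lceil\frac{D+1}2\Big\rceil .$$

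A *block* consists of a *central edge* with a complete $q$-ary tree of depth $k-1$ rooted at each endpoint. It has $2q^{k-1}$ bottom vertices. By Fact 1, there is a connected $2q^k$-regular graph in which every cycle has at least $3R/b$ edges. Let $N$ be its number of vertices. Replace each vertex by a block, attaching $q$ of its incident edges to each bottom vertex.

The resulting graph $G$ is $(q+1)$-regular and has at most $3q^kN$ edges. Call its non-central edges *ordinary*. On a simple path, any two central edges are separated by at least $2k-1\ge D$ ordinary edges.

We give $G$ three sets of lengths, listed as (ordinary, central):

| | $X$ | $Y$ | $X'$ |
|---|---|---|---|
| $b<L$ | $(L-2\sigma,\ b)$ | $(L-\sigma,\ b/2)$ | $(L,\ 0)$ |
| $b=L$ | $(L,\ b)$ | $(L,\ b/2)$ | $(L,\ 0)$ |

Length zero means that the edge is contracted, creating a vertex of degree $2q$. The space $Y$ is the vertex set of $G$ with the indicated shortest path metric. When $b<L$, our assumption gives $2\sigma\le2\varepsilon L/R\le L-b$. Blocks are trees, so every cycle of $X$ or $X'$ has at least $3R/b$ ordinary edges. Hence $X,X'\in\mathcal G$.

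Consider a simple path in $G$ with $i$ ordinary and $c$ central edges, so that $c\le i/D+1$. Its $Y$-length differs from each of its other two lengths by $|cb/2-i\sigma|$ if $b<L$, and by $cb/2$ if $b=L$. By the choice of $D$, this difference is at most $i\sigma+b/2$ in both cases. If any of the three lengths is at most $R+L$, then
$$i\sigma\le\frac{(R+L)\sigma}{L-2\sigma}=\frac{(R+L)(\varepsilon-2L)}{R+4L}\le\varepsilon-2L .$$

Let $Z$ be $X$ or $X'$, and let $u,v$ be vertices of $G$ with $\min(d_Z(u,v),d_Y(u,v))\le R+L$. Applying these estimates to a path realizing the smaller distance gives
$$|d_Z(u,v)-d_Y(u,v)|\le\varepsilon-L.$$
Now pair each point of $Z$ with the vertices of $G$ whose images in $Z$ lie within $L/2$ of it. Replacing two points by paired vertices changes their $Z$-distance by at most $L$. Thus $Y$ is an $(\varepsilon,R)$-approximation of both graphs.

Since $m(X)-m(X')=N$, inequality (1) gives
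$$\operatorname{err}(X,\hat X)+\operatorname{err}(X',\hat X)\ge N$$
for every output $\hat X$. The same inequality holds in expectation. One of the two relative errors is therefore at least $1/(6q^k)$, and $k<D/2+2$. □

The proof shows that even the number of edges cannot be estimated more accurately. Also, $Y$ is the shortest path metric of a graph with short edges, so it satisfies the additional condition $(\star)$ imposed in [1].

*Remark.* The restrictions defining $\mathcal G$ are needed for the relative error to tend to zero. Attaching a pendant edge or a loop of length $b$ to every vertex of a cubic graph changes the number of edges by a constant factor, while the original vertex set still approximates the result. Likewise, without an upper bound on edge lengths, we can take $k=1$ above, with ordinary edges of length $2R$ and central edges of length $b$. A fine sample then approximates both this graph and the graph with all central edges contracted.

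### 5.2 Mapping one graph to the other

From now on, $X,X'\in\mathcal G$ have a common $(\varepsilon,R)$-approximation $Y$. They have $n,n'$ vertices and $m,m'$ edges, and their universal covers are $(T,d)$ and $(T',d')$. Put
$$\lambda=\frac R{R-2\varepsilon},\qquad\theta=\lambda-\frac1\lambda=\frac{4\varepsilon(R-\varepsilon)}{R(R-2\varepsilon)} .$$
The first part of the next proof is a standard comparison of covering spaces; see, for example, [11].

**LEMMA 1.** *The fundamental groups of $X$ and $X'$ can be identified with a group $\Gamma$ so that the following holds. There is a $\Gamma$-equivariant surjection $f:T\to T'$, mapping each edge linearly onto a possibly degenerate geodesic segment, and a constant $K$ such that*
$$d(x,z)/\lambda-K\le d'(fx,fz)\le\lambda\,d(x,z)\qquad(x,z\in T). \tag{2}$$
*There is also such a map from $T'$ to $T$, and the two maps induce inverse bijections of the ends.*

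**PROOF.** Call points of $X$ and $X'$ *partners* if they are paired with the same point of $Y$. For two pairs of partners, the distances in $X$ and $X'$ differ by at most $2\varepsilon$ whenever one of them is at most $R-\varepsilon$.

Define $F:X\to X'$ by sending each vertex to a partner, and each edge to the shortest path between the images of its endpoints. These paths have length at most $3\varepsilon$. Define $F':X'\to X$ in the same way.

If $x'$ is a partner of $x$, both endpoints of an edge containing $x$ are mapped within $3\varepsilon$ of $x'$. Balls of this radius are convex, so $d_{X'}(Fx,x')\le3\varepsilon$. A partner of $Fx$ is therefore within $5\varepsilon$ of $x$, and it is within $3\varepsilon$ of $F'Fx$. Hence $F'F$ moves points by at most $8\varepsilon$, and so does $FF'$. Both maps are homotopic to the identity along unique shortest paths.

Identify the fundamental groups through $F$. Lift $F$ and $F'$ to equivariant maps of the covers, whose compositions move points by bounded distances.

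Let $u,v$ be vertices of $T$ with $d(u,v)\le R-\varepsilon$. In $X'$, the image of $[u,v]$ stays within $R+4\varepsilon<3R/2$ of its starting point. An open ball of radius $3R/2$ is a tree, and lifts with distances from its center preserved. Thus $d'(Fu,Fv)\le d(u,v)+2\varepsilon$.

Any geodesic of $T$ can be cut at vertices into pieces of length between $R-2\varepsilon$ and $R-\varepsilon$, apart from remainders of bounded length. It follows that $d'(Fx,Fz)\le\lambda d(x,z)+K_0$ for a constant $K_0$. The same estimate for $F'$ gives $d'(Fx,Fz)\ge d(x,z)/\lambda-K_1$ for a constant $K_1$.

Applying the upper estimate to high powers of a loop verifies the hypothesis of Fact 2. Lift the resulting $\lambda$-Lipschitz map and straighten it on each edge. This gives a map $f$ at bounded distance from $F$, which proves (2).

The image $f(T)$ is an invariant subtree, so all points of $T'$ lie within a bounded distance of it. Since $T'$ has no leaves, a point outside $f(T)$ would begin a ray moving away from it. Hence $f$ is onto. The map in the other direction is obtained from $F'$. □

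We identify the ends of $T$ and $T'$. An edge of either tree is *common* if the other tree has an edge with the same split, which we call its *mate*. These notions are $\Gamma$-invariant, so they apply to $X$ and $X'$ as well. By Section 2, keeping any set of common edges and their mates, and contracting all other edges, makes the trees equivariantly isomorphic. It therefore makes $X$ and $X'$ isomorphic.

**LEMMA 2.** *Suppose that an interior point of an edge $e'$ of $T'$ has exactly one preimage under $f$, and that this preimage is interior to an edge $e$. Then $e$ and $e'$ are mates.*

**PROOF.** Remove the point and its preimage. Each of the two remaining components of $T$ maps into one component of $T'$. By surjectivity, they map into different components. □

Since $X$ and $X'$ are homotopy equivalent, $m-n=m'-n'$. Together with $3n'\le2m'$, this gives
$$n+n'\le2m,\qquad m'\le3m. \tag{3}$$

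### 5.3 Reducing the noise

The following packing lemma says that a family of walks either has a small set of end edges meeting all its members, or can be chained into one walk with short gaps.

**LEMMA 3 (CHAINING).** *Let $\mathcal W$ be a family of nonempty finite walks in $X$, closed under reversal. For each last dart $h$ of a member, let $A(h)$ be a set of at least $M>0$ of its $r$-continuations, all ending in a vertex set $U$. Then at least one of the following holds.*

*i) Some set of at most $|U|/M$ edges contains the first or the last edge of every member of $\mathcal W$.*

*ii) There is an infinite walk $W_1C_1W_2C_2\cdots$, where the $W_i$ come from a finite subfamily of $\mathcal W$ and each $C_i$ has at most $2r$ edges. Moreover, $C_i$ consists of an initial part of an assigned continuation of $W_i$, followed by the reverse of an initial part of an assigned continuation of the reversal of $W_{i+1}$.*

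**PROOF.** Call a last dart $h$ of the current family *isolated* if the walks in $A(h)$ end at distinct vertices, none of which is the endpoint of a walk in $A(h')$ for another last dart $h'$ of the current family. While an isolated dart exists, record it, and delete all members ending with it together with their reversals.

The endpoint sets of the recorded darts are disjoint, because a dart recorded later was a last dart at every earlier step. So at most $|U|/M$ darts are recorded. If the family becomes empty, i) holds.

Otherwise, let $h$ be any remaining last dart. There are a remaining last dart $h'$, possibly equal to $h$, and continuations $\alpha\in A(h)$ and $\alpha'\in A(h')$ such that $h\alpha$ and $h'\alpha'$ are distinct walks with the same endpoint. These walks have equally many edges. Removing their longest common final part therefore removes neither initial dart. Following one shortened walk and then the reverse of the other gives a non-backtracking walk $hC\bar h'$, where $C$ has at most $2r$ edges.

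Some remaining member begins with $\bar h'$. Fix one such choice for each $h$ and iterate. This gives ii). □

Define the *loss* of a geodesic segment of $T$ by
$$\operatorname{loss}[x,z]=\lambda d(x,z)-d'(fx,fz).$$
By (2),
$$0\le\operatorname{loss}[x,z]\le\theta\,d(x,z)+K. \tag{4}$$
By nonnegativity and the triangle inequality, the loss of a segment is at least the sum of the losses of any subsegments with disjoint interiors. Thus losses cannot cancel.

**LEMMA 4 (NOISE REDUCTION).** *For every integer $r\ge0$, there is a set $E_r$ of at most $nq^{-r}$ edges of $X$ such that*
$$d'(fx,fz)\ge d(x,z)/\lambda-(2r+2)\theta L \tag{5}$$
*whenever each of $x$ and $z$ lies on a closed edge of $T$ that is not a lift of an edge of $E_r$.*

**PROOF.** Let $\mathcal W$ consist of the walks whose lifts contain points $x,z$ violating (5), with $x$ interior to the first edge and $z$ interior to the last. For such points,
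$$\operatorname{loss}[x,z]>\theta\big(d(x,z)+(2r+2)L\big).$$
Apply Lemma 3 with all $r$-continuations, with $M=q^r$, and with $U$ the set of all vertices.

In case ii), a ray of $T$ contains infinitely many violating segments, separated by gaps of length at most $(2r+2)L$. Only finitely many members are used, so the displayed inequality holds with a uniform margin $\kappa>0$. The segment spanned by the first $j$ violating segments then has loss at least $\theta$ times its length plus $j\kappa$. This contradicts (4) for large $j$.

Hence i) holds, and provides $E_r$. This proves (5) for interior points, and continuity extends it to endpoints. □

Once $r$ is fixed, we call the edges of $E_r$ and their lifts *exceptional*, and all other edges *regular*. The additive error in (5) is about $8r\varepsilon L/R$. It can be smaller than one edge length while $r$ is still of order $R/\varepsilon$.

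### 5.4 Reconstructing the edges and their lengths

**PROOF OF THEOREM 2.** Let $r=\lfloor\tau/(2\theta L)\rfloor-2$. Since $\theta\le4\varepsilon/(R-2\varepsilon)$,
$$r>\frac{\tau R}{8\varepsilon L}-4 .$$
If $r<0$, the asserted bound exceeds $4m\ge m+m'$, and we contract every edge. So assume $r\ge0$, and apply Lemma 4. We have $(2r+4)\theta L\le\tau$ and $1-1/\lambda\le\theta$. Hence, for every $\ell\in[b,L]$, points on regular edges at distance at least $\ell$ have images at distance at least
$$\ell-\tau+\theta L>0. \tag{6}$$

Let $e=[u,v]$ be a regular edge of $T$, of length $\ell$. By (6), $f$ is injective on $e$. A regular edge disjoint from $e$ is at distance at least $b$ from it, so its image misses $f(e)$. The image of any other regular edge at $u$ is a segment starting at $f(u)$, so it meets $f(e)$ in an initial segment. Similarly, the image of any other regular edge at $v$ meets $f(e)$ in a final segment.

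By (6), these initial and final segments are at least $\ell-\tau+\theta L$ apart. Thus $f(e)$ contains an open segment $J_e$, of at least this length, that meets the image of no other regular edge. Choose these segments equivariantly. They are pairwise disjoint, so they project to disjoint embedded arcs of $X'$, one for each regular edge of $X$.

The images of the exceptional edges have total length at most $\lambda L|E_r|$ in $X'$. They can therefore cover a length of $\theta L$ or more in at most $\lambda|E_r|/\theta$ of these arcs. Discard the corresponding edges, together with $E_r$. The number of discarded edges is at most
$$\Big(1+\frac\lambda\theta\Big)|E_r|=\Big(1+\frac{R^2}{4\varepsilon(R-\varepsilon)}\Big)|E_r|\le\frac R{2\varepsilon}\,nq^{-r}.$$

For each remaining edge $e$, the points of $J_e$ with exactly one preimage have measure greater than $\ell-\tau\ge0$. By Lemma 2, $e$ has a mate, and all these points other than vertices lie on it. The mate is therefore longer than $\ell-\tau$.

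Repeat the argument with $X$ and $X'$ exchanged. Contract all discarded edges, and their mates where these exist. The remaining edges are matched with their mates, and matched lengths differ by less than $\tau$. By (3), the number of contracted edges is at most
$$\frac R\varepsilon(n+n')q^{-r}\le2\,\frac R\varepsilon\,q^{-r}m. \qquad\square$$

Theorem 3 uses the further fact that, in equilateral graphs, a discrepancy in length is at least one whole edge. Its proof is in Appendix A.

## 6. CONCLUSION AND FUTURE WORK

For graphs with minimum degree at least three, comparable edge lengths and girth at least $3R$, noise larger than the edges destroys only an exponentially small part of the graph. The ratio $R/\varepsilon$ controls the size of this part, and Corollary 1 gives the exact exponent.

Our upper bounds show that the information is present in the data. They do not show how to extract it efficiently, and we do not know whether a polynomial-time algorithm can attain the same exponent. We also leave open whether Theorem 3 holds without a bound on the degrees. Finally, Theorem 1 shows that the smaller exponent already applies when $L-b\ge2\varepsilon L/R$. It would be interesting to describe the transition inside this narrow window.

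## APPENDIX

## A. EQUILATERAL GRAPHS

We prove Theorem 3. Rescale so that all edges have length one, and put $t=R/(4\varepsilon)\ge25$. Then $\lambda-1=1/(2t-1)$ and $\theta\le2/(2t-1)$. Implicit constants depend only on $\Delta$. By (3), and by increasing $C$, we may assume that $t$ is sufficiently large in terms of $\Delta$. Set
$$s=\lceil2\log_qt\rceil,\qquad s'=3s+23,\qquad w=2s'+23,\qquad r=\lfloor t-w\rfloor .$$

Apply Lemma 4 with parameter $\lceil t\rceil$. This gives a set $E$ of at most $nq^{-t}$ exceptional edges such that
$$d'(fx,fz)\ge d(x,z)/\lambda-3\qquad\text{for $x,z$ on regular edges.} \tag{7}$$
Let $B\subset T'$ be the union of the images of the exceptional edges of $T$. By (7), the preimage of any point outside $B$ has diameter at most $4$.

Let $\mu$ and $\mu'$ be the numbers of non-common edges of $X$ and $X'$, so that $\operatorname{err}(X,X')\le\mu+\mu'$. By symmetry and (3), it suffices to assume $\mu\ge\mu'$ and prove
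$$\mu\le t^{O(1)}q^{-t}n. \tag{8}$$
We may also assume $\mu>t|E|$, since otherwise (8) holds.

The *excess* of two common edges of $T$ is the distance between the midpoints of their mates, minus the distance between their own midpoints. It is an integer. Mates of edges on a geodesic lie in the same order on a geodesic, so excess is additive along geodesics. There are finitely many orbits of edges, so $f$ maps the midpoint of each common edge within a bounded distance of the midpoint of its mate. Hence, by (2), common edges whose midpoints are at distance $d$ satisfy
$$|\text{excess}|\le\frac d{2t-1}+K' \tag{9}$$
for a constant $K'$.

Unlike losses, excesses can cancel. We will therefore chain walks through parts of the graph where the excess is zero.

### A.1 Open darts

Call a vertex of $T$ *clean* if all its edges are common, their mates share a vertex, and no such mate meets $B$. This notion and those below are $\Gamma$-invariant, and we always count in $X$.

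At most $2\mu$ vertices fail the first condition. Suppose a vertex satisfies the first condition but fails the second. Under the isomorphism of the contracted trees, it corresponds to a nontrivial component of non-common edges of $T'$. Different orbits of vertices give different orbits of components, so there are at most $\mu'$ such vertices. Finally, $O(|E|)$ vertices fail the third condition. Thus $O(\mu)$ vertices are unclean.

A continuation is *clean* if all its vertices, including the initial one, are clean. A dart is *open* if it has at least $q^r/2$ clean $r$-continuations. In particular, the edge of an open dart is common. Let $U$ be the set of heads of the darts that are not open.

**LEMMA 5.** $|U|=O(t\mu)$.

**PROOF.** The non-backtracking random walk on darts has a doubly stochastic transition matrix. Each $r$-continuation has probability at most $q^{-r}$. Starting from a dart that is not open, the walk therefore has an unclean head at one of the times $0,\dots,r$ with probability at least $1/2$. At any fixed time, the probabilities of an unclean head, summed over all starting darts, total the number of darts with an unclean head. This is $O(\mu)$. Summing over the $r+1$ times proves the lemma. □

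A dart is *$j$-live* if it is open or has a continuation of at most $j$ edges whose last dart is open. The *legs* of an edge $e$ of $T$ are the darts that point away from $e$ and whose tails are at distance $10$ from $e$. Each dart is a leg of $O(1)$ edges.

Call a non-common edge *plain* if it is regular and the image of its midpoint is at distance greater than $6$ from $B$. By (7), only $O(1)$ regular edges have midpoints mapped within $6$ of the image of a given exceptional edge. Hence all but $O(|E|)=O(\mu/t)$ non-common edges are plain.

**LEMMA 6.** *At least $\mu/2$ edges are plain and have only $s'$-live legs.*

**PROOF.** We first find a short walk of large loss through any plain edge $e$. Let $T_1,T_2$ be the components of $T$ minus the interior of $e$. We claim that $f(e)$ contains a point of $f(T_1)\cap f(T_2)$. This is immediate if $f(e)$ is a point. Otherwise, Lemma 2 shows that the closed sets $f(T_1)$ and $f(T_2)$ cover all but finitely many points of $f(e)$, and hence all of it. Both sets meet $f(e)$, so the claim follows by connectedness.

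This point lies outside $B$. There are therefore $x\in T_1$ and $z\in T_2$ with $fx=fz$ and $1\le d(x,z)\le4$. Extend $[x,z]$ to a walk of $23$ edges that starts with a reversed leg of $e$ and ends with a leg of $e$. Its loss is at least one.

Consider the plain edges with no $s$-live leg. Apply Lemma 3 to their walks and the reversals, using all $s$-continuations. These continuations end in $U$. Case ii) would give a loss of at least one in every $23+2s$ edges. This contradicts (4), since $\theta(23+2s)<1$. So there are $O(|U|q^{-s})$ such plain edges.

Next consider the plain edges $e$ that have an $s$-live leg and also a leg $g_e$ that is not $s'$-live. The $s$-continuations of the darts $g_e$ end in $U$. We claim that, as we range over the distinct darts $g_e$ of $X$ and their $s$-continuations, the endpoints are all distinct.

Otherwise, as in Lemma 3, there is a walk $g_eC\bar g_{e_1}$ in which $C$ has at most $2s$ edges and $e_1$ is another such edge, or $e$ itself. An $s$-live leg of $e_1$ differs from $g_{e_1}$, so the walk can be extended to end with that leg in at most $22$ steps. After at most $s$ further steps it reaches an open dart. Then $g_e$ is $(3s+23)$-live, a contradiction.

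There are therefore $O(|U|q^{-s})$ edges of this second kind as well. By Lemma 5, $|U|q^{-s}=O(\mu/t)$, which proves the lemma for large $t$. □

### A.2 Finding nonzero excess

**LEMMA 7.** *Let $e$ be plain, and suppose all its legs are $s'$-live. Then there is a walk of at most $w$ edges, lying within distance $w$ of $e$, that starts with the reverse of an open dart and ends with an open dart, and whose first and last edges have nonzero excess.*

**PROOF.** Extend each leg $g$ by at most $s'$ steps to an open dart $h_g$. Let $p_g$ be the midpoint of $h_g$, and $p'_g$ the midpoint of its mate. For distinct legs $g_1,g_2$, the walk from $\bar h_{g_1}$ to $h_{g_2}$ has at most $w$ edges and lies within distance $w$ of $e$. Suppose that all these walks have excess zero.

The hull of a finite subset of a tree is determined by the pairwise distances. So there is an isometry $\iota$ from the hull $H$ of the points $p_g$ onto the hull of the points $p'_g$, with $\iota(p_g)=p'_g$. All edges have unit length, so $\iota$ takes vertices to vertices, and $\iota(e)$ is an edge. We will show that it is a mate of $e$.

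First, $d'(fp_g,p'_g)\le5$. Indeed, every bi-infinite geodesic through $h_g$ contains a preimage of $p'_g$, because its two ends lie on opposite sides of $p'_g$. Choose two such geodesics that meet only in the closed edge of $h_g$. Since $p'_g\notin B$, preimages on these two geodesics are within $4$ of each other. They are therefore within $4$ of that edge, and within $4.5$ of $p_g$. The estimate follows from $4.5\lambda\le5$.

Any $x\in H$ lies between two of the points $p_g$. For at least one of these two, $\iota x$ lies on the segment from $fx$ to $p'_g$. For this $g$,
$$d'(fx,\iota x)=d'(fx,p'_g)-d(x,p_g)\le(\lambda-1)w+5\le6 .$$

Let $c$ be the midpoint of $e$. Since $e$ is plain and $d'(fc,\iota c)\le6$, we have $\iota c\notin B$. By (7), every preimage of $\iota c$ is within $9\lambda<10$ of $c$.

Now take any ray from $c$, and let $v\in H$ be its vertex at distance $10.5$ from $c$. From $v$ onwards, the image of the ray avoids $\iota c$. Its end is therefore on the same side of $\iota c$ as $fv$. Since $d'(fv,\iota v)\le6<10.5$, this is the side containing $\iota v$. Hence $e$ and $\iota(e)$ have the same split, contradicting the fact that $e$ is not common. □

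**PROOF OF THEOREM 3.** By Lemmas 6 and 7, at least $\mu/4$ edges of $X$ have walks as in Lemma 7 whose excesses all have the same sign. Apply Lemma 3 to these walks and their reversals. Use the clean $r$-continuations, $M=q^r/2$, and the set of all vertices.

Two edges meeting at a clean vertex have excess zero. In case ii), the connecting walks therefore contribute no excess. The absolute excess along the infinite walk then grows by at least one for each $W_iC_i$, and each of these has at most $w+2r<2t-1$ edges. This contradicts (9).

So i) holds. Each of our $\mu/4$ edges is then within distance $w$ of a set of at most $2nq^{-r}$ edges. Since $w=O(\log t)$ and $r\ge t-w-1$,
$$\mu=O\big(\Delta^{w+1}nq^{-r}\big)\le t^{O(1)}q^{-t}n .$$
This is (8). □
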